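# False Minima of Jaeckel's Dispersion: Sharp Limits for Non-Monotone Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wesley proved that, for symmetric strictly unimodal errors, the global minimizer of Jaeckel's dispersion is consistent for a large class of non-monotone scores. We ask how far this extends to local minimizers, for bounded designs and positive, continuously differentiable error densities $f$. With the efficient scores, the limiting dispersion has no false minimum if $1/f$ is convex. The exponent is sharp: for every $s<-1$ there is a symmetric strictly unimodal $f$, with $f^s$ convex, whose efficient scores have a false minimum in a three-point design. Contaminated normal errors with a large enough scale ratio fail in the same way. For Student errors the efficient scores never fail, but every trimmed score in Wesley's class fails in some design.

## LIST OF SYMBOLS AND NOTATION

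Throughout, $e$ is an error with cdf $F$ and density $f$, and $|\cdot|$ is the Euclidean norm. We write

$$\psi=-f'/f,\qquad \phi=\psi\circ F^{-1},\qquad L=f\circ F^{-1},\qquad I(f)=\int_0^1\phi^2 .$$

Thus $\phi$ is the efficient score function, and $L'=-\phi$. The dispersion $D_N$ is defined in Section 1.1, and $G,U,M,T,\mu$ in Section 2.1. The mark § closes a statement or a proof.

## CHAPTER 1. INTRODUCTION

### 1.1 Description of the Problem

Consider the model

$$Y_i=\alpha_0+c_i^T\beta_0+e_i,\qquad i=1,\dots,N,$$

with known $c_i\in\mathbb R^q$ and iid errors. A score function $J$ on $(0,1)$, with integral zero, gives scores $a_N(j)=N\int_{(j-1)/N}^{j/N}J$. Jaeckel [8] estimates $\beta_0$ by minimizing

$$D_N(\beta)=\sum_{j=1}^N a_N(j)\,r_{(j)}(\beta),$$

where the $r_{(j)}(\beta)$ are the ordered residuals $Y_i-c_i^T\beta$.

For nondecreasing $J$ this function is convex. The efficient choice $J=\phi$, however, is nondecreasing only when $f$ is log-concave. Wesley [14] cites the Student and contaminated normal laws as cases calling for non-monotone scores. For symmetric strictly unimodal errors and trimmed antisymmetric scores of the natural sign, he proves that the global minimizer over a compact set is consistent.

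Three of the motivations he gives for the estimator involve the shape of $D_N$. It can be minimized by descent, its gradient is Jurečková's rank statistic [9], and with efficient scores it resembles the negative log likelihood. One would therefore like to strengthen his theorem so that every local minimizer, and every root of the rank equation, is consistent. We determine how far that can be done.

### 1.2 Earlier Work

The usual response to non-convexity is to begin with a preliminary estimate, as in the one-step method of Hallin, Swan, Verdebout and Veredas [6]. The closest recent work is that of Tu, Wu, Zhang and Zhou [13]. For non-monotone scores they prove that *some* stationary point is asymptotically normal, and they reach it by first minimizing a convex dispersion. Their result leaves open where the other stationary points lie. Černý, Rada, Antoch and Hladík [3] find the global minimum by enumerating the linear pieces of $D_N$.

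Wesley's own counterexample [14, Section 2.3] uses a density that is not unimodal. In all of ours the density is symmetric and strictly unimodal, and the global minimum is in the right place.

Lewis and Thompson [11] and Klaassen [10] characterize log-concavity by the property that convolution moves every pair of quantiles apart. Theorem 3.3 below is a relative of that result. It does not follow from it, because antisymmetric scores see only central pairs of quantiles, and convolution moves these apart for every symmetric unimodal law.

We grade densities on Borell's scale [2]. For $s<0$, $f$ is *$s$-concave* if $f^s$ is convex. These classes contain the log-concave densities, consist of unimodal densities, and grow as $s$ decreases. Every Student density is $(-1)$-concave.

### 1.3 Outline of Results

A *false well* is a region away from $\beta_0$ in which the limiting dispersion dips below its boundary values. With probability tending to one, $D_N$ has a local minimum in such a region. All designs below are bounded, and all densities are positive and continuously differentiable.

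The first group of results concerns efficient scores. If $1/f$ is convex, we bound the radial derivative of the limiting dispersion from below, which rules out false wells (Theorem 2.1). If also $\psi$ has bounded variation, every sequence of stationary points of $D_N$ is asymptotically efficient (Theorem 2.2). Symmetry is not needed.

Theorem 3.1 and its corollaries show that this is the limit on Borell's scale. For each $s<-1$ and each $k$, some symmetric $s$-concave density has $k$ false wells in a design with $2k+1$ points. Hence:

> For $s<0$, the efficient scores are free of false wells for all $s$-concave densities and all designs if and only if $s\ge-1$.

The same construction applies to the contaminated normal law, for any contamination fraction, once the scale ratio is large enough. Wesley's two motivating families thus behave in opposite ways.

The second group concerns Wesley's trimmed scores, with symmetric strictly unimodal errors. If $f(x+1)/f(x)\to1$ as $x\to\infty$, as for the Student laws, then every such score has false wells in some design, however little it trims (Theorem 3.2). All these scores are free of false wells in all designs exactly when $f$ is log-concave (Theorem 3.3). That is the case in which non-monotone scores are not needed.

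## CHAPTER 2. A LOWER BOUND FOR THE EFFICIENT SCORES

### 2.1 Model and Assumptions

By invariance we take $\alpha_0=0$ and $\beta_0=0$. The following are always assumed.

**F0.** The density $f$ is positive and continuously differentiable on $\mathbb R$.

**J0.** $J$ is integrable and $\int_0^1J=0$.

**C1.** We have $|c_i|\le B$, and the empirical law $H_N$ of the $c_i$ converges weakly to a law $H$ with positive definite covariance $\Sigma$. We call $H$ the design.

The following are assumed only where stated.

**F1.** The density $f$ is even and strictly decreasing on $[0,\infty)$.

**J1.** For $0<u<\frac12$ we have $J(1-u)=-J(u)\ge0$, with strict inequality on some interval.

**J2.** $J$ is bounded, has finitely many discontinuities, and vanishes outside $[\tau,1-\tau]$ for some $\tau>0$.

Wesley's scores satisfy J1 and J2. For any unimodal $f$ we have $L(0+)=L(1-)=0$, and $\phi$ satisfies J0. Under F1, $\phi$ also satisfies J1.

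Let $Z$ be a bounded random variable independent of $e$. Let $G$ and $g$ be the cdf and density of $e+Z$, and let $U=G(e+Z)$, which is uniform. Define

$$M(u)=E(Z\mid U=u)=\frac{E[Zf(y-Z)]}{g(y)}\bigg|_{y=G^{-1}(u)},\qquad T(Z)=E[ZJ(U)].$$

Under J1,

$$T(Z)=\int_0^{1/2}J(1-u)\,[M(1-u)-M(u)]\,du. \tag{2.1}$$

Write $G_\beta$ for $G$ when $Z=-\beta^Tc$ and $c\sim H$. The limiting dispersion is

$$\mu(\beta)=\int_0^1J(u)\,[G_\beta^{-1}(u)-F^{-1}(u)]\,du .$$

The bracket is bounded by $B|\beta|$.

**Lemma 2.1.** Uniformly on compact sets, $N^{-1}[D_N(\beta)-D_N(0)]\to\mu(\beta)$ in probability. Moreover $t\frac{d}{dt}\mu(t\beta)=T(-t\beta^Tc)$. §

**Proof.** The normalized difference is the integral defining $\mu$, with empirical quantiles in place of the true ones. Each empirical quantile converges in probability, since $G_\beta$ is strictly increasing. The bracket is again bounded by $B|\beta|$, so dominated convergence gives the limit at each $\beta$. The common Lipschitz constant $B\int|J|$ makes the convergence uniform on compact sets.

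Implicit differentiation of $EF(y+t\beta^Tc)=u$ gives $t\,dy/dt=M(u)$. Since $|dy/dt|\le B|\beta|$, we may differentiate under the integral. §

A **false well** is a bounded open set $O$ with $0\notin\bar O$ and $\min_{\bar O}\mu<\min_{\partial O}\mu$. By Lemma 2.1, $D_N$ has a local minimum in $O$ with probability tending to one. We use two criteria.

- If $T(-\beta^Tc)\ge0$ for all $\beta$, there is no false well. Indeed, $\mu$ does not increase as we move from a point of $O$ straight towards $0$, and that path meets $\partial O$.
- If $q=1$ and $T(-\beta c)$ is negative at $\beta_1>0$ and positive at $\beta_2>\beta_1$, then $(\beta_1,\beta_2)$ is a false well.

Replacing the $a_N(j)$ by other scores $a'_N(j)$ changes $N^{-1}\nabla D_N$ by at most $BN^{-1}\sum|a_N(j)-a'_N(j)|$. For $a_N'(j)=J(j/(N+1))$ this is $o(1)$ under J2, and $O(1/N)$ when $J$ has bounded variation.

### 2.2 The Radial Derivative

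**Lemma 2.2.** Put $K(u)=\int_u^1J$. As $t\to\infty$,

$$t^{-1}T(tW)\to\int_{-B}^BK(P(W\le x))\,dx,$$

uniformly over all $W$ independent of $e$ with $|W|\le B$. §

**Proof.** Take $Z=tW$. Let $\pi(x)$ be the probability that exactly one of the events $\{W>x\}$ and $\{W+e/t>x\}$ occurs. Then $\int_{-B}^B\pi\le E\min(|e|/t,2B)$, which tends to zero. Since $EJ(U)=0$,

$$t^{-1}T(tW)=\int_{-B}^BE[J(U);W>x]\,dx .$$

Also $E[J(U);W+e/t>x]=K(G(tx))$ and $|G(tx)-P(W\le x)|\le\pi(x)$.

For any $\lambda>0$, the integral of $|J(U)|$ over an event of probability $\pi$ is at most $\lambda\pi+\int(|J|-\lambda)_+$. The error in the lemma is therefore at most

$$2\lambda E\min(|e|/t,2B)+4B\int_0^1(|J|-\lambda)_+ .$$

Let $t\to\infty$ and then $\lambda\to\infty$. §

The next identity explains the exponent $-1$. Pairing a monotone transport with a convexity remainder is a familiar device in the proof of functional inequalities; see [4].

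**Lemma 2.3.** Let $f$ be unimodal and $J=\phi$. Put $V=1/f$ and $X=F^{-1}(U)$. Then

$$T(Z)=E\Big[f(X)\big\{V(e)-V(X)-V'(X)(e-X)\big\}\Big].\quad § \tag{2.2}$$

**Proof.** The function $\Delta=G^{-1}-F^{-1}$ is bounded by $\sup|Z|$, and $e-X=\Delta(U)-Z$. Since $f(X)V'(X)=\phi(U)$, the variable inside the expectation equals

$$f(X)/f(e)-1-\phi(U)\Delta(U)+Z\phi(U).$$

It remains to show that the first three terms have total expectation zero. Integrating first over $e$,

$$E\frac{f(X)}{f(e)}=E\int L(G(x+Z))\,dx=\int L(G(y))\,dy .$$

Next integrate by parts on $[r,1-r]$ and let $r\downarrow0$. The boundary terms vanish, and

$$\int_0^1\phi\Delta=\int_0^1\Big(\frac{L(u)}{g(G^{-1}(u))}-1\Big)du=\int L(G(y))\,dy-1 .$$

The left side is finite, so all the expectations exist, and (2.2) follows. §

**Theorem 2.1.** Suppose $1/f$ is convex and $J=\phi$. Given $B,v>0$, there is $\kappa>0$ such that

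$$T(tW)\ge\kappa\min(t,t^2)$$

for all $t>0$ and all $W$ with $|W|\le B$ and $\operatorname{var}W\ge v$. In particular, in every design, $\mu$ increases strictly along each ray from $0$ and has no false well. §

**Proof.** Convexity of $1/f$ makes $f$ unimodal. Put $d=\sqrt{v/2}$ and $\pi_0=v/(16B^2)$. If $m$ is a median of $W$, then $v\le d^2+4B^2P(|W-m|\ge d)$. Hence there is $z$ with

$$P(W\le z)\ge\pi_0,\qquad P(W\ge z+d)\ge\pi_0 .$$

Here $K=L$, so the limit in Lemma 2.2 is at least $d\min_{[\pi_0,1-\pi_0]}L>0$. This gives $T(tW)\ge\kappa_1t$ for $t\ge t_0$, with $\kappa_1>0$ and $t_0$ independent of $W$.

Now let $t\le t_0$. The expression in braces in (2.2) is the integral of $|e-x|\,dV'(x)$ over the $x$ lying between $e$ and $X$. Since $V$ is not affine, the measure $dV'$ gives mass $\lambda>0$ to some interval $[-A,A]$. Fix $x\in[-A,A]$ and put $y=G^{-1}(F(x))$. Then $X-x$ has the sign of $e+tW-y$. There are two cases.

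- If $y-x\ge t(z+d/2)$, then $X<x<e$ on the event $\{W\le z,\ td/4<e-x<td/2\}$.
- Otherwise $e<x<X$ on the event $\{W\ge z+d,\ td/4<x-e<td/2\}$.

Because $|e-X|\le2tB$, on either event both $|e|$ and $|X|$ are at most $A'=A+t_0(d+2B)$. Let $f_0=\min_{[-A',A']}f$. The event has probability at least $\pi_0f_0td/4$, and on it $f(X)|e-x|\ge f_0td/4$. Tonelli's theorem now gives

$$T(tW)\ge\lambda\pi_0f_0^2d^2t^2/16.\quad §$$

### 2.3 Consistency of All Stationary Points

Let $\partial D_N(\beta)$ be the convex hull of the gradients of the linear pieces of $D_N$ that meet at $\beta$. We call $\beta$ *stationary* if $0\in\partial D_N(\beta)$. Every local minimizer is stationary. When the residuals are untied and have ranks $R_i(\beta)$, put

$$S_N(\beta)=N^{-1}\nabla D_N(\beta)=-N^{-1}\sum c_i\,a_N(R_i(\beta)).$$

We use three known results.

**(A)** For independent random vectors $X_i$ in a fixed Euclidean space and constants $|w_i|\le1$,
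$$E\sup_A\Big|\sum_{i=1}^N w_i\{1_A(X_i)-P(X_i\in A)\}\Big|\le C\sqrt N,$$
where $A$ ranges over half-spaces and $C$ depends only on the dimension [12].

**(B)** Under C1, if $I(f)<\infty$ and $J$ is nondecreasing, square integrable and of integral zero, then for each $C$
$$\sup_{|\beta|\le C/\sqrt N}\Big|S_N(\beta)-S_N(0)-\Big(\int J\phi\Big)\Sigma\beta\Big|=o_p(N^{-1/2}).$$
This is due to Jurečková [9]; her extra design conditions were removed in [7].

**(C)** Under C1, for square integrable $J$ of integral zero, $\sqrt N S_N(0)$ is asymptotically normal with mean zero and covariance $(\int J^2)\Sigma$ [5, Chapter V].

**Theorem 2.2.** Suppose $1/f$ is convex, $\psi$ has bounded variation, and $J=\phi$. Then the supremum of $|\beta|$ over all stationary points of $D_N$ in $\mathbb R^q$ is $O_p(N^{-1/2})$. Any estimates $\hat\beta_N$ with $\operatorname{dist}(0,\partial D_N(\hat\beta_N))=o_p(\sqrt N)$ satisfy

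$$\sqrt N\,\hat\beta_N\ \xrightarrow{D}\ N\big(0,\,I(f)^{-1}\Sigma^{-1}\big).\quad §$$

**Proof.** Let $s_N(\beta)=-E[cJ(U)]$, computed with $c\sim H_N$ and $Z=-\beta^Tc$. We first show that

$$\xi_N:=\sup_\beta|S_N(\beta)-s_N(\beta)|=O_p(N^{-1/2}), \tag{2.3}$$

the supremum being over those $\beta$ without ties.

The difference $S_N-s_N$ is linear in $J$ and vanishes for constant $J$. Since $\phi$ has bounded variation, it suffices to treat $J=1_{(r,1)}$, uniformly in $r$. Let $y$ be the $r$-quantile of $e-\beta^Tc$, and put $I_i=1\{e_i-\beta^Tc_i>y\}$. Then $s_N=-N^{-1}\sum c_iEI_i$.

The numbers $a_N(R_i)$ and $I_i$ are the truncations to $[0,1]$ of $R_i-Nr$ and of $R_i-(N-\sum_j I_j)$ respectively. So the differences $a_N(R_i)-I_i$ all have the same sign. As $\sum a_N(R_i)=N(1-r)=\sum EI_i$, we obtain

$$N|S_N-s_N|\le B\Big|\sum(I_i-EI_i)\Big|+\Big|\sum c_i(I_i-EI_i)\Big| .$$

Result (A), applied to the vectors $(e_i,c_i)$, gives (2.3).

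For large $N$, Theorem 2.1 applies to $W=-\beta^Tc/|\beta|$ under $H_N$, with one constant $\kappa$. Thus

$$\beta^TS_N(\beta)\ge|\beta|\,\{\kappa\min(1,|\beta|)-\xi_N\}.$$

With probability one the untied $\beta$ are dense. Taking limits and convex combinations, the inequality holds for every $\beta$ and every element of $N^{-1}\partial D_N(\beta)$. This proves the first assertion, and shows that $\hat\beta_N=O_p(N^{-1/2})$.

Finally, $\phi$ is a difference of two bounded nondecreasing functions of integral zero. So (B) holds for $\phi$, and it extends to $N^{-1}\partial D_N$ in the same way. Hence $I(f)\Sigma\hat\beta_N=-S_N(0)+o_p(N^{-1/2})$, and (C) completes the proof. §

Stationary points exist for large $N$, because $D_N=N\sum_jL(j/N)(r_{(j+1)}-r_{(j)})$ tends to infinity with $|\beta|$. For Student's law with any $\nu>0$ degrees of freedom, $1/f\propto(1+x^2/\nu)^{(\nu+1)/2}$ is convex and $\psi=(\nu+1)x/(\nu+x^2)$ has bounded variation. Both theorems therefore apply.

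## CHAPTER 3. COUNTEREXAMPLES

### 3.1 The Designs

In this chapter F1 and J1 hold. The global minimum of $\mu$ is then at $0$ alone, as in [14, Lemma 2.3]. Indeed, for nondegenerate $Z$ and $a<b$ we have $G(b)-G(a)<P(|e|\le(b-a)/2)$. So every central interquantile range of $G$ exceeds that of $F$.

For the examples we take $q=1$ and write $W=-c$, so that $Z=\beta W$. Given nonzero numbers $z_1,\dots,z_m$, we use the design with $m+2$ points

$$P(W=-1)=\eta,\qquad P(W=z_j\rho^{-j})=\varepsilon\ \ (1\le j\le m),\qquad P(W=0)=1-\eta-m\varepsilon, \tag{3.1}$$

where $\rho$ is large. At $\beta=\rho^i$ one value of $Z$ is $z_i$, and every other value is very near zero or very far from it. The mass $\eta$ lies far to the left and raises the ranks of the remaining residuals. The scores are then off centre with respect to the errors, and the value $z_i$ can make $T$ take either sign.

### 3.2 Efficient Scores

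Consider densities $f_\sigma$ satisfying F0 and F1 and, as $\sigma\downarrow0$, the following conditions.

**S1.** For $x\ne0$, $f_\sigma(x)\to h(x)$, where $h$ is positive and continuous off $0$, and $\int h=1-w$ with $0<w<1$.

**S2.** The product $\sigma f_\sigma(0)$ is bounded. For each $w'<w$ there is $A$ with $\liminf\int_{|x|\le A\sigma}f_\sigma>w'$.

By Fatou's lemma, $F_\sigma$ converges weakly to the law $F_*$ that has an atom $w$ at zero and density $h$ elsewhere. In particular $f_\sigma(0)\to\infty$.

Put $p=(1-w)/2$. Define a probability measure $\nu_\sigma$ on $(0,\frac12]$ by $\nu_\sigma(0,u]=L_\sigma(u)/f_\sigma(0)$. For errors $f_\sigma$ and their efficient scores, (2.1) becomes

$$\frac{T(Z)}{f_\sigma(0)}=\int[M(1-u)-M(u)]\,d\nu_\sigma(u). \tag{3.2}$$

**Lemma 3.1.** If $u<p$, then $\nu_\sigma(0,u]\to0$. If $p<u\le\frac12$, then $\liminf\nu_\sigma(0,u]>0$. §

**Proof.** For $u<p$ the quantile $F_\sigma^{-1}(u)$ has a negative limit, so $L_\sigma(u)$ stays bounded.

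For $u>p$ choose $u'\in(p,u)$. By S2 there is $A$ with $F_\sigma(-A\sigma)\le u'$ for small $\sigma$. Since $f_\sigma$ increases on the negative axis, $u-u'\le A\sigma L_\sigma(u)$. Now use the bound on $\sigma f_\sigma(0)$. §

**Theorem 3.1.** Assume S1 and S2. For each $k\ge1$ there is a design with $2k+1$ points in which, for all small $\sigma$, the errors $f_\sigma$ and their efficient scores have $k$ disjoint false wells. §

**Proof.** *(i) Choice of constants.* Take $\eta\in(0,p)$ with $p+\eta(1-p)<\frac12$, and put $G_*=\eta+(1-\eta)F_*$. Then

$$G_*(0-)=p+\eta(1-p),\qquad G_*(0)=1-p+\eta p .$$

Choose $\delta>0$ so that

$$\eta<p-2\delta,\qquad p+2\delta<G_*(0-)<\tfrac12-\delta,\qquad G_*(0)>1-p+2\delta .$$

Next choose $y_0>y_1>0$ with $G_*(-y_0)<p-2\delta$ and $G_*(-y_1)>p+2\delta$. In (3.1) take

$$m=2k-1,\qquad \varepsilon=\delta/(2m),\qquad A=y_0+1,\qquad z_j=(-1)^{j-1}A .$$

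Fix $i\le m$ and let $Z=\rho^iW$. Apart from $z_i$, each value of $Z$ is either *near*, with $|z|\le A/\rho$, or *far*, with $|z|\ge\rho$. The statements below hold for all large $\rho$ and then, with $\rho$ fixed, for all small $\sigma$.

*(ii) Location of the quantiles.* For $y\ge-y_0$,

$$|G(y)-\eta-(1-\eta)F_\sigma(y)|\le1-F_\sigma(\rho-y_0)+m\varepsilon<\delta. \tag{3.3}$$

Write $y=G^{-1}(u)$. We claim:

- (a) If $u\in[p-\delta,1-p+\delta]$, then $|y|\le y_0$.
- (b) If $u\in[p-\delta,p+\delta]$, then $g(y)\le2h(d)$, where $d=\min(1,y_1/2)$.
- (c) As $\sigma\downarrow0$, $g(y)\to\infty$ uniformly for $u\in[\frac12,1-p+\delta]$.

Claim (a) follows from (3.3) at $\pm y_0$.

In case (b), (3.3) at $-y_1$ gives $y\in[-y_0,-y_1]$. Every value of $Z$ is then at distance at least $d$ from $y$, so $g(y)\le f_\sigma(d)\le 2h(d)$.

In case (c), (3.3) places $\eta+(1-\eta)F_\sigma(y)$ in $[\frac12-\delta,1-p+2\delta]$, a compact subinterval of $(G_*(0-),G_*(0))$. So $F_\sigma(y)$ lies in a fixed compact subinterval of $(p,1-p)$. By Lemma 3.1 and symmetry, $f_\sigma(y)$ is at least a constant multiple of $f_\sigma(0)$. Since $g\ge P(Z=0)f_\sigma$, claim (c) follows.

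*(iii) The conditional mean.* The near values contribute at most $A/\rho$ to $|M(u)|$. The others contribute $r(y)/g(y)$, where

$$r(y)=\varepsilon z_if_\sigma(y-z_i)+E[Zf_\sigma(y-Z);\,|Z|\ge\rho].$$

Let $|y|\le y_0$. The absolute value of the first term lies between $\varepsilon Af_\sigma(2A)$ and $\varepsilon Af_\sigma(1)$. For $|z|\ge\rho\ge4y_0$, monotonicity gives

$$|z|f_\sigma(y-z)\le|z|f_\sigma(3|z|/4)\le4\{1-F_\sigma(\rho/2)\}.$$

The right side tends to $4\{1-F_*(\rho/2)\}$, which is small for large $\rho$. Hence $r$ is bounded on $[-y_0,y_0]$ uniformly in small $\sigma$, and there

$$\operatorname{sgn}(z_i)\,r(y)\ge\varepsilon Ah(2A)/2 .$$

Put $\kappa=\varepsilon Ah(2A)/(4h(d))$, which does not depend on $\rho$. By (a), (b) and (c), uniformly for $u\in[p-\delta,\frac12]$,

$$\operatorname{sgn}(z_i)\,[M(u)-M(1-u)]\ \ge\ \kappa\,1\{u\le p+\delta\}-2A/\rho-o(1).$$

*(iv) The signs of $T$.* The range $u<p-\delta$ contributes $o(1)$ to (3.2), because its $\nu_\sigma$-measure tends to zero and $|M|\le\max|Z|$. Let $\ell=\liminf\nu_\sigma(0,p+\delta]$, which is positive by Lemma 3.1. Then

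$$\liminf_{\sigma\downarrow0}\ \frac{-\operatorname{sgn}(z_i)\,T(\rho^iW)}{f_\sigma(0)}\ \ge\ \kappa\ell-\frac{2A}{\rho}.$$

Fix $\rho$ so large that the right side is positive. For small $\sigma$, the signs of $T(\beta W)$ at $\beta=\rho,\rho^2,\dots,\rho^{2k-1}$ then alternate, beginning and ending with a minus sign. For each such $\sigma$, Lemma 2.2 with $K=L_\sigma$ shows that $T(\beta W)>0$ for all large $\beta$. This gives $k$ disjoint false wells. §

**Corollary 3.1 (The exponent $-1$ is sharp).** Let $s<-1$ and $k\ge1$. There is an $s$-concave density satisfying F0 and F1, with $\psi$ of bounded variation, whose efficient scores have $k$ disjoint false wells in a design with $2k+1$ points. §

**Proof.** Put $\gamma=-1/s\in(0,1)$. Let $\chi(x)=0$ for $|x|\le1$, and $\chi(x)=(|x|-1)^3/x^2$ otherwise. This function is even, convex and twice continuously differentiable. Also $\chi(x)/|x|\to1$ at infinity, and $\chi(x)\ge|x|/8$ for $|x|\ge2$. Define

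$$P_\sigma(x)=\sigma^{1/\gamma}+\sigma\chi(x/\sigma)+|x|^{2/\gamma},\qquad f_\sigma=P_\sigma^{-\gamma}/C_\sigma,$$

where $C_\sigma$ is the normalizing constant. Then F0 and F1 hold, and $f_\sigma^s\propto P_\sigma$ is convex. The function $\psi=\gamma P_\sigma'/P_\sigma$ has a continuous derivative of order $x^{-2}$ at infinity, so it has bounded variation.

For $x\neq0$, $P_\sigma^{-\gamma}$ tends to $h_0(x)=(|x|+|x|^{2/\gamma})^{-\gamma}$. On $|x|\ge2\sigma$ it is at most $8h_0$, and $h_0$ is integrable because $\gamma<1$. Using $\gamma<1$ once more,

$$\int_{-2\sigma}^{2\sigma}P_\sigma^{-\gamma}=\int_{-2}^2\big(1+\sigma^{1-1/\gamma}\chi(x)+\sigma^{1/\gamma}|x|^{2/\gamma}\big)^{-\gamma}dx\ \to\ 2 .$$

Thus $C_\sigma\to C=2+\int h_0$, and $\sigma f_\sigma(0)=1/C_\sigma$. Conditions S1 and S2 hold with $h=h_0/C$ and $w=2/C$. §

**Corollary 3.2 (Contaminated errors).** Let $f_1,f_2$ satisfy F0 and F1, and let $0<w<1$. The conclusion of Theorem 3.1 holds for the densities $w\sigma^{-1}f_1(x/\sigma)+(1-w)f_2(x)$. In particular it holds for $wN(0,\sigma^2)+(1-w)N(0,1)$. §

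**Proof.** Unimodality gives $xf_1(x)\to0$ at infinity, so S1 holds with $h=(1-w)f_2$. Condition S2 is immediate. §

The densities of Corollary 3.1 and the contaminated normal densities meet all of Wesley's assumptions on the errors. They also show that the analogy with the likelihood fails away from the true slope. For these densities, $-E\log f(e+z)$ is nondecreasing in $|z|$ by Anderson's inequality [1]. So in regression through the origin the limiting negative log likelihood has no false well in any design.

### 3.3 Trimmed Scores

Assume J2, and let $0<\eta<\tau$. Put $G_*=\eta+(1-\eta)F$, and write $a_u=G_*^{-1}(u)$ and $b_u=G_*^{-1}(1-u)$. Define

$$\Lambda(z)=z\int J(G_*(y))f(y-z)\,dy=\frac z{1-\eta}\int_\tau^{1/2}J(1-u)\Big[\frac{f(b_u-z)}{f(b_u)}-\frac{f(a_u-z)}{f(a_u)}\Big]du. \tag{3.4}$$

**Lemma 3.2.** In the design (3.1), for each $\theta>0$ and $1\le i\le m$,

$$\lim_{\varepsilon\downarrow0}\ \lim_{\rho\to\infty}\ \varepsilon^{-1}T(\theta\rho^iW)=\Lambda(\theta z_i).\quad §$$

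**Proof.** We have $T(Z)=\int J(G(y))\,E[Zf(y-Z)]\,dy$. Fix $\tau'\in(\eta,\tau)$ and take $\varepsilon$ so small that $\eta+m\varepsilon\le\tau'$. Then $(1-\tau')F\le G\le\tau'+F$. So $J(G(y))$ vanishes outside a bounded interval that does not depend on $\varepsilon$ or $\rho$.

On that interval $zf(y-z)\to0$ uniformly, both as $z\to0$ and as $|z|\to\infty$. Hence $E[Zf(y-Z)]\to\varepsilon\theta z_if(y-\theta z_i)$ uniformly as $\rho\to\infty$.

Meanwhile $G$ converges pointwise to a continuous strictly increasing function within $m\varepsilon$ of $G_*$. Since $J$ is bounded and has finitely many discontinuities, dominated convergence applies to both limits. §

**Theorem 3.2.** Suppose F1 holds and $f(x+1)/f(x)\to1$ as $x\to\infty$. For every $J$ satisfying J1 and J2, and every $k\ge1$, some design with $2k+2$ points has $k$ disjoint false wells. §

**Proof.** Fix $\eta\in(0,\tau)$. By symmetry and monotonicity, $f(y-z)/f(z)\to1$ as $|z|\to\infty$, uniformly for bounded $y$. Therefore

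$$\frac{\Lambda(z)}{zf(z)}\to\frac1{1-\eta}\int_\tau^{1/2}J(1-u)\Big[\frac1{f(b_u)}-\frac1{f(a_u)}\Big]du .$$

Now $F(a_u)+F(b_u)=(1-2\eta)/(1-\eta)<1$, so $a_u+b_u<0$. Together with $a_u<b_u$, this gives $|b_u|<|a_u|$, and the limit is negative. Hence $\Lambda(A)<0<\Lambda(-A)$ for some large $A$.

Take $m=2k$ and $z_j=(-1)^{j-1}A$. By Lemma 3.2, for small $\varepsilon$ and then large $\rho$, each of the intervals $(\rho^{2j-1},\rho^{2j})$, $1\le j\le k$, is a false well. §

For Student errors, then, the efficient score has no false well in any design. If it is set to zero on $(0,\tau)\cup(1-\tau,1)$, for any $\tau\in(0,\frac12)$, it has arbitrarily many in suitable designs.

**Theorem 3.3.** Assume F1.

(i) If $f$ is log-concave, no score satisfying J1 has a false well in any design of any dimension.

(ii) If $f$ is not log-concave, there is an infinitely differentiable $J$, satisfying J1 and J2, such that for each $k\ge1$ some design with $k+2$ points has $k$ disjoint false wells. §

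**Proof.** (i) This is the classical monotone likelihood ratio argument. For $y<y'$ the ratio $f(y'-z)/f(y-z)$ is nondecreasing in $z$. So $M$ is nondecreasing, and $T\ge0$ by (2.1).

(ii) There are $b$ and $d>0$ with $f(b-d)f(b+d)>f(b)^2$. By F1, $b\ne0$, and we may take $b<0$. Put $a=b-d$ and

$$\eta=\frac{1-F(a)-F(b)}{2-F(a)-F(b)}\in(0,\tfrac12).$$

Then $G_*(a)+G_*(b)=1$. So $a=a_{u_0}$ and $b=b_{u_0}$, where $u_0=G_*(a)\in(\eta,\frac12)$. At $u=u_0$, the bracket in (3.4) equals

$$\frac{f(b+d)}{f(b)}-\frac{f(b)}{f(b-d)}>0\quad\text{for }z=-d,\qquad\quad \frac{f(d)}{f(b)}-\frac{f(0)}{f(a)}<0\quad\text{for }z=a .$$

Both signs persist for $u$ near $u_0$. Choose a smooth $J$ satisfying J1 and supported close enough to $\{u_0,1-u_0\}$. Then J2 holds with some $\tau>\eta$, and $\Lambda(-d)<0<\Lambda(a)$.

Take $m=k$, all $z_j=-d$, and $\theta=|a|/d>1$. By Lemma 3.2, for small $\varepsilon$ and then large $\rho$, the intervals $(\rho^i,\theta\rho^i)$, $1\le i\le k$, are disjoint false wells. §

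### 3.4 The Number of Design Points

With $k=1$, Theorems 3.1 and 3.3 use three design points. This cannot be reduced.

**Lemma 3.3.** Under F1 and J1, a design with two points has no false well. §

**Proof.** Translating or reflecting $Z$ leaves $T(Z)$ unchanged. So we may suppose that $Z\in\{0,z\}$, with $z>0$ and $P(Z=z)\le\frac12$. Then $M(G(y))$ is an increasing function of $\lambda(y)=f(y-z)/f(y)$.

Let $u<\frac12$, $a=G^{-1}(u)$ and $b=G^{-1}(1-u)$. Since $G(z/2)\ge\frac12$, we have $a<z/2$, and so $\lambda(a)<1$.

If $b\ge z/2$, then $\lambda(b)\ge1>\lambda(a)$. If $b<z/2$, then $f(b-z)>f(a-z)$. Moreover $G\le F$ gives $a+b\ge0$, so $f(b)\le f(a)$, and again $\lambda(b)>\lambda(a)$. By (2.1), $T(Z)>0$. §

## CHAPTER 4. FUTURE WORK

### 4.1 Possible Extensions

The exponent $-1$ is sharp as a statement about classes of densities. We have not shown that convexity of $1/f$ is necessary for an individual density. An exact criterion would have to identify the couplings $(e,X)$ that can occur in (2.2).

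Our designs are highly unbalanced, and the proofs give no numerical bound on $\sigma$. It would be useful to know the smallest scale ratio at which a contaminated normal law acquires a false well.

Theorem 2.2 requires the error law to be known up to location and scale. Wesley proposes choosing non-monotone scores from the data. Theorem 3.2 shows that closeness to the efficient score, even in mean square, does not exclude false wells over all designs. Whether estimated scores can be made to inherit the bound of Theorem 2.1 remains open.
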